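\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{url}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\mean}{\mathbf{E}\,}
\newcommand{\X}{\mathbb{X}}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{ \hfill$\Box$\par\end{trivlist}}
\newenvironment*{proof*}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{ \hfill$\Box$\par\end{trivlist}}

\begin{document}

\title{A Direct Proof of Universality\\ of the Minimal Block Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The minimal block code describes a string by the block grammar whose
  symbol-by-symbol binary encoding is the shortest. D\k{e}bowski
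  proved that, for a proper encoding of integers, its length per
  symbol tends to the entropy rate, almost surely and in expectation,
  for every stationary ergodic process over a finite alphabet. His
  argument averages over shifted parsings and calls on Barron's
  inequality, the Birkhoff ergodic theorem, and the
  Shannon-McMillan-Breiman theorem. We give a short proof that uses
  none of these. Both the lower and the upper bound follow from one
  lemma on random series, proved in a few lines by monotone
  convergence. The code for integers only has to be prefix-free and to
  spend at most $(1+o(1))\log_2 r$ bits on the integer $r$. Under the
  same assumptions, the argument also recovers the
  Shannon-McMillan-Breiman theorem and the universality of
  D\k{e}bowski's empirical code.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

A grammar-based code compresses a string by transmitting a
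context-free grammar that generates this string and no other
\cite{KiefferYang00}. The plainest way to transmit a grammar, called
local encoding, is to spell out its rules with a fixed code word for
each symbol. Given a class of grammars, the minimal code picks the
grammar whose spelling is the shortest. Such codes are of interest in
quantitative linguistics because their mutual information is bounded
in terms of the size of the grammar's vocabulary \cite{Debowski11}. To
turn this bound into a statement about the source, one has to know
that the code is universal.

It is enough to know this for block grammars, whose non-terminals
stand for strings of a common length. Building on the work of Neuhoff
and Shields \cite{NeuhoffShields98}, D\k{e}bowski \cite{Debowski11}
treated stationary ergodic sources over a finite alphabet with a
positive entropy rate $h$. In \cite[Theorem 3]{Debowski22}, he removed
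the restriction $h>0$ and gave the simplest proof known to us. For the
upper bound, he ranks the $k$-blocks by probability, builds $k$
shifted grammars, and averages their lengths. This verifies a
universality criterion for overlapping blocks, which is derived from
the Birkhoff ergodic theorem. For the lower bound, he combines
Barron's inequality \cite{Barron85} with the Shannon-McMillan-Breiman
(SMB) theorem.

The deepest step of that proof is the last citation. The almost sure
lower bound on code lengths goes back to Barron \cite{Barron85} and
Kieffer \cite{Kieffer91}, and its later short proofs also start from
the SMB theorem \cite{KontoyiannisVerdu12,AragonaOthers19}. The SMB
theorem, in turn, is usually obtained from an ergodic theorem together
with martingale convergence \cite{Breiman57,AlgoetCover88} or with a
covering argument \cite{OrnsteinWeiss83}; see \cite{Guo24} for an
exposition of several approaches.

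The aim of this article is to prove the whole universality theorem
without these tools.
\begin{itemize}
\item In Section \ref{secMinimalCodes}, we give a simple condition
  under which a random series cannot diverge almost surely. One choice
  of the series yields the lower bound and another yields the upper
  bound, for which a single parsing suffices. We take for granted only
  the Kraft and Jensen inequalities, basic properties of entropy, and
  the monotone and bounded convergence theorems.
\item In Section \ref{secConsequences}, which the main proof does not
  use, we deduce the SMB theorem for ergodic processes over a finite
  alphabet. We also reprove the universality of the empirical code
  from \cite[Section 5.2]{Debowski22}.
\end{itemize}

Several ingredients are borrowed. From \cite{Debowski22} we keep the
vocabulary of ranked blocks and the harmonic bound, which says that
the $r$-th largest probability is at most $1/r$. This bound was used
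earlier by Wyner \cite{Wyner72} and Elias \cite{Elias75}. Comparing an
increasing sequence of random variables with its own shift is the
device of Garsia's proof of the maximal ergodic theorem
\cite{Garsia65}; see also Loynes \cite{Loynes62} and the proof of the
Birkhoff theorem in \cite[Section 4.1]{KatokHasselblatt95}. We use
sums of exponentials in place of running maxima, as in the
Shiryaev-Roberts statistic \cite{Shiryaev63,Roberts66}. What we have
not seen elsewhere is that, in this form, the device also gives the
almost sure converse of source coding.

\section{Minimal codes}
\label{secMinimalCodes}

Section \ref{secGrammars} sets out the definitions, following
\cite{Debowski22}. Section \ref{secUniversality} contains the theorem
and its proof.

\subsection{Straight-line grammars}
\label{secGrammars}

The terminal symbols form the finite alphabet $\X:=\{-m,...,-1\}$, the
symbol $0$ is a comma, and the positive integers $r\in\mathbb{N}$ are
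non-terminals. We write $x_j^k:=(x_j,...,x_k)$, with $x_1^0$ being the
empty string $\lambda$. The length of a string $u$ is $\abs{u}$.
Logarithms are binary.

\begin{definition}[grammar, block grammar]
  A (finite straight-line) grammar consists of a vocabulary
  $S(1),...,S(v)$, where $v\ge 0$ and $S(r)$ is a string over
  $\X\cup\{1,...,r-1\}$, and of a primary rule $\Pi$, which is a
  string over $\X\cup\{1,...,v\}$. It produces the string over $\X$
  obtained from $\Pi$ by repeatedly replacing each $r$ with $S(r)$.

  It is a block grammar if, for some $k$, all $S(r)$ belong to $\X^k$
  and $\Pi$ consists of fewer than $k$ terminals, then any number of
  non-terminals, and then fewer than $k$ terminals. We write
  $\mathcal{B}$ for the class of block grammars.
\end{definition}

Fix a prefix-free code $\psi:\X\cup\{0\}\cup\mathbb{N}\to\{0,1\}^*$
such that for every $\epsilon>0$ there is a constant $c_\epsilon$ with
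\begin{align}
  \label{Psi}
  \abs{\psi(r)}\le(1+\epsilon)\log r+c_\epsilon,
  \qquad r\in\mathbb{N}.
\end{align}
This covers all codes called proper in \cite{Debowski22}, since those
are required, among other things, to be prefix-free and to satisfy
$\abs{\psi(r)}\le\log r+2\log(\log r+1)+O(1)$.

\begin{definition}[minimal code]
  Put $\psi^*(r_1,...,r_j):=\psi(r_1)...\psi(r_j)\psi(0)$. The local
  encoding of a grammar is the binary string
  \begin{align}
    \psi(v)\,\psi^*(S(1))...\psi^*(S(v))\,\psi^*(\Pi).
  \end{align}
  For a class of grammars $\mathcal{J}\supseteq\mathcal{B}$, the code
  word $B^{\mathcal{J}}_\psi(u)$ is a shortest local encoding of a
  grammar in $\mathcal{J}$ that produces $u$. The minimal block code
  is $B^{\mathcal{B}}_\psi$.
\end{definition}

The length $L(u):=|B^{\mathcal{J}}_\psi(u)|$ satisfies, for a constant
$c$,
\begin{align}
  \label{Basic}
  \sum_{u\in\X^*}2^{-L(u)}\le 1,
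  \qquad
  L(u)\le c(\abs{u}+1).
\end{align}
The first relation is the Kraft inequality: the code is prefix-free
because the decoder reads $v$ and stops after $v+1$ further commas.
The second comes from the block grammar whose vocabulary lists the $m$
letters.

\subsection{Universality}
\label{secUniversality}

Let $(X_i)_{i\in\mathbb{Z}}$ be a stationary ergodic process over
$\X$. We realize it on $\X^{\mathbb{Z}}$ with the shift $T$, so that
$X_i\circ T=X_{i+1}$. We write $p(u):=P(X_1^{\abs{u}}=u)$ and denote
the entropy rate by $h:=\lim_n H(X_1^n)/n$.

\begin{definition}[universal code]
  A prefix-free code with length function $L$ is universal if every
  stationary ergodic process over $\X$ satisfies
  \begin{align}
    \lim_{n\to\infty}\frac{L(X_1^n)}{n}=h\text{ a.s.},
    \qquad
    \lim_{n\to\infty}\frac{\mean L(X_1^n)}{n}=h.
  \end{align}
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem 3]{Debowski22}}]
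  \label{theoUniversal}
  Let $\psi$ be a prefix-free code satisfying (\ref{Psi}) and let
  $\mathcal{J}\supseteq\mathcal{B}$. Then the code
  $B^{\mathcal{J}}_\psi$ is universal. In particular, this holds for
  the minimal block code with any proper $\psi$.
\end{theorem}

Before the proof, we recall one inequality and prove one lemma. The
inequality is that of Gibbs. If $g:\X^{n+1}\to[0,\infty)$ satisfies
$\sum_{x\in\X}g(xu)\le 2^a$ for all $u\in\X^n$, then
\begin{align}
  \label{Gibbs}
  \mean\log g(X_1^{n+1})\le a-H(X_1|X_2^{n+1})\le a-h.
\end{align}
The first step is Jensen's inequality for
$g(X_1^{n+1})/P(X_1|X_2^{n+1})$, whose mean is at most $2^a$. The
second holds since the numbers
$H(X_1|X_2^{n+1})=H(X_1^{n+1})-H(X_1^n)$ are non-increasing and their
arithmetic means tend to $h$.

\begin{lemma}[series lemma]
  \label{theoSeries}
  Let $Z_1,Z_2,...$ be almost surely positive random variables, each
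  with finitely many values, and let $W_n:=Z_1+...+Z_n$. Suppose that
  for some $k\ge 1$,
  \begin{align}
    \label{Drift}
    \sup_{n\ge 1}\,\mean\log\frac{W_{n+1}}{1+W_n\circ T^k}<0.
  \end{align}
  Then almost surely there is an $s\ge 0$ such that
  $\sup_n Z_n\circ T^s<\infty$.
\end{lemma}
\begin{proof}
  By stationarity and $W_{n+1}\ge W_n$, the expectation in
  (\ref{Drift}) is at least $\mean\log[W_n/(1+W_n)]$. If
  $W_n\to\infty$ held almost surely, this would tend to $0$ by
  monotone convergence, contrary to (\ref{Drift}). So the event
  $A:=\{\sum_n Z_n<\infty\}$ has a positive probability. By
  ergodicity, $\bigcup_{s\ge 0}T^{-s}A$ has probability one.
\end{proof}

The simplest case is that of products
$Z_n=\prod_{i=0}^{n-1}2^{f\circ T^{ik}}$, where $f$ takes finitely
many values. Here $W_{n+1}=2^f(1+W_n\circ T^k)$, so each expectation
in (\ref{Drift}) equals $\mean f$. Hence, for any $k\ge 1$,
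\begin{align}
  \label{Sums}
  \mean f<0
  \;\implies\;
  \text{a.s.\ there is an $s\ge 0$ with }
  \sup_n\sum_{i=0}^{n-1}f\circ T^{s+ik}<\infty.
\end{align}
Below, the offset $s$ and the constants implied by $O(\cdot)$ may
depend on the realization but not on the length of the input.

\begin{proof*}{Theorem \ref{theoUniversal}}
  \emph{Lower bound.} Fix a real $a<h$. Let
  $q(u):=\sum_{y\in\X^*}2^{-L(yu)}>0$ be the total weight of strings
  that end with $u$. By (\ref{Basic}) and by this definition,
  \begin{align}
    \label{Suffix}
    q(\lambda)\le 1,
    \qquad
    \sum_{x\in\X}q(xu)\le q(u).
  \end{align}
  Take $Z_n:=2^{an}q(X_1^n)$, so that $W_n=w(X_1^n)$ with
  $w(u_1^n):=\sum_{j=1}^n2^{aj}q(u_1^j)$. By (\ref{Suffix}),
  \begin{align}
    \sum_{x\in\X}w(xu_1^n)
    =\sum_{j=0}^n2^{a(j+1)}\sum_{x\in\X}q(xu_1^j)
    \le 2^a\left[1+w(u_1^n)\right].
  \end{align}
  Thus (\ref{Gibbs}) applies to $g(xu):=w(xu)/[1+w(u)]$ and gives
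  \begin{align}
    \mean\log\frac{W_{n+1}}{1+W_n\circ T}\le a-h<0.
  \end{align}
  By Lemma \ref{theoSeries}, almost surely there is an $s$ such that
  \begin{align}
    \label{Decay}
    q(X_{s+1}^{s+n})=O(2^{-an}).
  \end{align}
  The left-hand side is a sum that contains the term
  $2^{-L(X_1^{s+n})}$. Therefore $L(X_1^N)\ge aN-O(1)$.

  \emph{Upper bound.} Fix $b>h$ and $\epsilon>0$ with
  $(1+\epsilon)h<b$. As the vocabulary, list all of $\X^k$ in the
  order of non-increasing probability, and let $R(u)$ be the position
  of $u$. The first $R(u)$ entries have probability at least $p(u)$
  each, so $R(u)p(u)\le 1$. By (\ref{Psi}), the cost
  $\ell(u):=\abs{\psi(R(u))}$ satisfies
  \begin{align}
    \mean\ell(X_1^k)\le(1+\epsilon)H(X_1^k)+c_\epsilon<bk
  \end{align}
  for a sufficiently large $k$, which we fix. By (\ref{Sums}) with
  $f:=\ell(X_1^k)-bk$, almost surely there is an $s$ such that
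  \begin{align}
    \label{Blocks}
    \sum_{i=0}^{n-1}\ell\left(X_{s+ik+1}^{s+ik+k}\right)\le bkn+O(1).
  \end{align}
  For $N\ge s$, parse $X_1^N$ into $s\bmod k$ terminals, then
  consecutive $k$-blocks, and then fewer than $k$ terminals. Replacing
  each block $u$ with $R(u)$ gives a block grammar for $X_1^N$. The
  blocks after position $s$ cost at most $bN+O(1)$ bits by
  (\ref{Blocks}). Everything else, including the vocabulary, costs
  $O(1)$ bits. Therefore $L(X_1^N)\le bN+O(1)$.

  Letting $a\uparrow h$ and $b\downarrow h$ through rationals, we
  obtain $L(X_1^N)/N\to h$ almost surely. These ratios are bounded by
  (\ref{Basic}), so their expectations also tend to $h$.
\end{proof*}

\noindent\emph{Remark:} The averaging over $k$ parsings in
\cite{Debowski22} deals with the possibility that $T^k$ is not
ergodic. In Lemma \ref{theoSeries}, the map $T^k$ only has to preserve
probability. The ergodicity of $T$ then supplies one offset that
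serves for all input lengths.

\section{Consequences}
\label{secConsequences}

The same argument recovers two more known results. Section
\ref{secEquipartition} concerns the SMB theorem and Section
\ref{secEmpirical} concerns the empirical code.

\subsection{Equipartition}
\label{secEquipartition}

The theorem on which the earlier proof relied is now a corollary.

\begin{corollary}[SMB theorem, \cite{Breiman57}]
  For a stationary ergodic process over a finite alphabet, we have
  $-n^{-1}\log p(X_1^n)\to h$ almost surely.
\end{corollary}
\begin{proof}
  The derivation of (\ref{Decay}) used only (\ref{Suffix}) and the
  almost sure positivity of $q(X_1^n)$, so it applies to $q=p$. Since
  $p(X_1^{s+n})\le p(X_{s+1}^{s+n})$, the lower limit is at least $h$.
  For the upper limit, we argue as Barron \cite{Barron85}. By
  (\ref{Basic}), the series $\sum_n 2^{-L(X_1^n)}/p(X_1^n)$ has
  expectation at most $1$. Hence almost surely
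  $-\log p(X_1^n)\le L(X_1^n)$ for all large $n$, and Theorem
  \ref{theoUniversal} completes the proof.
\end{proof}

\subsection{Empirical codes}
\label{secEmpirical}

Fix a threshold $t\in\mathbb{N}$ and put $\gamma_j:=1/[(j+1)(j+2)]$.
Let $F(u|x_1^n)$ count the occurrences of $u$ in $x_1^n$, overlaps
included. Define
\begin{align}
  Q_t(u|x_1^n):=\gamma_{\abs{u}}\,
  \frac{\max\{0,F(u|x_1^n)-t+1\}}{n-\abs{u}+1}
\end{align}
for $\abs{u}\le n$, and $Q_t(u|x_1^n):=0$ otherwise. The strings of
length $j$ have total weight at most $\gamma_j$, so all the weights
add up to at most $1$.

\begin{definition}[empirical code, \cite{Debowski22}]
  List all strings in the order of non-increasing $Q_t(\cdot|x_1^n)$,
  breaking ties by a fixed rule. The empirical code maps $x_1^n$ to a
  shortest local encoding of a grammar that produces $x_1^n$ and whose
  vocabulary is a finite, possibly empty, initial segment of this
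  list.
\end{definition}

\begin{theorem}[cf.\ {\cite[Section 5.2]{Debowski22}}]
  For a prefix-free code $\psi$ satisfying (\ref{Psi}) and for each
  $t\in\mathbb{N}$, the empirical code is universal.
\end{theorem}
\begin{proof}
  The length of this code satisfies (\ref{Basic}), the linear bound
  now coming from the empty vocabulary. So only the upper bound has to
  be revisited. Take $b$ and $\epsilon$ as before. Almost surely, all
  $k$-blocks of the realization lie in $U:=\{u\in\X^k:p(u)>0\}$. For
  $u\in U$, put
  \begin{align}
    \rho(u):=\frac{2}{\gamma_k\,p(u)},
    \qquad
    \ell(u):=(1+\epsilon)\log\rho(u)+c_\epsilon,
  \end{align}
  and let $\ell:=0$ outside $U$. Since
  $\mean\log\rho(X_1^k)=H(X_1^k)+\log(2/\gamma_k)$, we may fix $k$
  with $\mean\ell(X_1^k)<bk$. Then (\ref{Blocks}) holds for this
  $\ell$.

  For $u\in U$, apply (\ref{Sums}) with step $1$ to
  $f:=\frac{2}{3}p(u)-\mathbf{1}\{X_1^k=u\}$. This gives
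  $F(u|X_1^N)\ge\frac{2}{3}p(u)N-O(1)$ almost surely. Thus, for all
  large $N$, each $u\in U$ has weight $Q_t(u|X_1^N)\ge 1/\rho(u)$. Its
  position in the list is then at most $\rho(u)$, so its non-terminal
  costs at most $\ell(u)$ bits.

  Let $M:=\max_{u\in U}\rho(u)$. As the vocabulary, take the initial
  segment formed by the strings of weight at least $1/M$. It contains
  $U$ and has at most $M$ entries. Each entry $y$ satisfies
  $\gamma_{\abs{y}}\ge 1/M$, whence $\abs{y}\le M$. So the vocabulary
  costs $O(1)$ bits, and the parsing from the proof of Theorem
  \ref{theoUniversal} yields an encoding of length at most $bN+O(1)$.
\end{proof}

\section{Conclusion}
\label{secConclusion}

For stationary ergodic processes over a finite alphabet, the two
halves of the universality theorem are instances of one lemma. For the
upper bound, the partial sums of the series obey an exact recursion.
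For the lower bound, they obey a corresponding inequality after
summation over the first symbol, and the Gibbs inequality converts
that summation into the entropy rate. The grammars enter only through
(\ref{Basic}) and through the cost of a single parsing into ranked
blocks.

\end{document}
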